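# A short proof of the sharp stability transition for tomography with four missing order-three Weyl coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $d=9n$, and suppose that all cyclic Weyl coefficients of a state are known except those of $X_d^{\pm d/3}$ and $Z_d^{\pm d/3}$. Eriksson found the exact inverse Frobenius constant of these data on states of rank at most $r$, and showed that it is finite precisely for $r<2n$. His proof passes to a dual problem and solves two four-dimensional matrix pencils. We give a direct proof of the whole theorem. The hidden energy of a state difference is a multiple of the sum of the squared row and column sums of a $3\times3$ table. In this form the positive and negative parts can be bounded separately, and the sharp constant comes from the larger eigenvalue of one $2\times2$ matrix. A single computation covers both rank regimes, the extremal states and the threshold. We also shorten the proof of the companion bound for $r<2n$ and competitors of unrestricted rank, lowering its numerical constant from 288 to 36.

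## 1 Problem, normalization and earlier work

When a few coefficients of a state are erased, a rank bound may still force uniqueness. Stability then depends on how much of the squared norm of a state difference can sit in the erased coefficients. Eriksson [1] computed this fraction for one pattern of four erasures. Our purpose is to obtain his formula by an elementary argument.

Fix an integer $n\ge1$ and let $d=9n$. The shift and clock matrices act by $X_de_j=e_{j+1\bmod d}$ and $Z_de_j=e^{2\pi\mathrm{i}j/d}e_j$. The Weyl matrices $X_d^aZ_d^b$ form a Frobenius-orthogonal basis, each of squared norm $d$. Set

$$U=X_d^{3n},\qquad V=Z_d^{3n}.$$

Write $P$ for the orthogonal projection onto the span of $U,U^\dagger,V,V^\dagger$, and $Q=I-P$ for the projection onto the available data. The image of the Hermitian matrices under $P$ is

$$\mathcal K=\{aU+\bar aU^\dagger+bV+\bar bV^\dagger: a,b\in\mathbb C\}.$$

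For an integer $r\ge1$, let $\mathcal D_r$ be the set of density matrices of rank at most $r$. The constant to be found is

$$C(n,r)=\sup_{\substack{\rho,\sigma\in\mathcal D_r\\ \rho\ne\sigma}}\frac{\|\rho-\sigma\|_F}{\|Q(\rho-\sigma)\|_F}\in[1,\infty].$$

The only earlier determination of $C(n,r)$ known to us is that of [1]. It dualizes to an extremum over $\mathcal K$, optimizes a spectral shift, and treats $r\le n$ and $r\ge n$ separately. In the second range it distinguishes the possible orderings of the spectrum, factors two $4\times4$ pencil determinants and compares their roots. We keep two things from [1]: the decomposition into nine joint eigenspaces and, up to relabelling, the extremal states. The dual problem, the shift, the ordering cases and the pencils are not needed.

The individual tools below are known. Carmeli, Heinosaari, Schultz and Toigo [2] characterize rank-restricted state determination through the ranks of positive and negative parts. Coles, Cerezo and Cincio [3] estimate these two parts separately to compare the trace and Frobenius distances. Inequality (8) is subadditivity of the quadratic entropy, which goes back to Daróczy [4] and Raggio [5]; Audenaert [6] proved the quantum version. The link between uniqueness among all states and convex recovery is developed by Baldwin, Deutsch and Kalev [7]. Our contribution is the observation that, once the hidden energy is written as in (5), the two parts can be separated without loss in the constant.

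Beyond basic linear algebra we quote one result, also used in [1]. Let $\lambda_1(A)\ge\dots\ge\lambda_d(A)$ denote the eigenvalues of a Hermitian matrix. The Hermitian form of von Neumann's trace inequality [8, Chapter III] states that, for Hermitian $A$ and $A'$,

$$\operatorname{Tr}(AA')\le\sum_{\ell=1}^d\lambda_\ell(A)\lambda_\ell(A').\tag{1}$$

## 2 The exact constant and the rank threshold

Define

$$L(x)=\begin{cases}2x/3,&0<x\le1,\\[2pt] \bigl(x+\sqrt{x^2-3x+3}\bigr)/3,&1\le x\le2.\end{cases}$$

**Theorem 1** (Exact constant; Eriksson [1, Theorem 1])**.** *If $1\le r<2n$, then*

$$C(n,r)=\bigl(1-L(r/n)\bigr)^{-1/2},\tag{2}$$

*and two states of rank exactly $r$ with orthogonal supports attain this value. If $r\ge2n$, then $C(n,r)=\infty$. In particular $C(n,n)=\sqrt3$, and $C(n,r)\sim\sqrt{2n/(2n-r)}$ as $r/n\to2$ from below.*

**Theorem 2** (Competitors of any rank)**.** *A nonzero element of $\mathcal K$ has at least $2n$ eigenvalues of each strict sign. The data $Q\rho$ single out each $\rho\in\mathcal D_r$ among all density matrices exactly when $r<2n$. For such $r$, every $\rho\in\mathcal D_r$ and every density matrix $\sigma$ satisfy*

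$$\|\rho-\sigma\|_F\le B(n,r)\,\|Q(\rho-\sigma)\|_F,\qquad B(n,r)=\sqrt{1+\frac{36n}{2n-r}}.\tag{3}$$

Theorem 2 is [1, Theorem 2] with 36 in place of 288. We do not claim that $B$ is optimal. Sections 3–5 prove Theorem 1, and Section 6 proves Theorem 2.

## 3 State differences and marginal sums

Let $D=\rho-\sigma$ be a difference of states, with positive and negative parts $D_+,D_-\ge0$. The quadratic form of $D$ is positive definite on the range of $D_+$ and nonpositive on $\ker\rho$, so these subspaces meet only in zero. The same reasoning applies to $-D$. Hence, as in [2, Lemma 1],

$$\operatorname{rank}D_+\le\operatorname{rank}\rho,\qquad \operatorname{rank}D_-\le\operatorname{rank}\sigma.\tag{4}$$

We have $U^3=V^3=I$, and $UV=VU$ because $d$ divides $(3n)^2$. Put $\zeta=e^{2\pi\mathrm{i}/3}$. For $i,j\in\{0,1,2\}$, the joint eigenspace on which $U=\zeta^i$ and $V=\zeta^j$ is called the *cell* $(i,j)$. Its projector is

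$$\Pi_{ij}=\frac19\sum_{a,b=0}^2\zeta^{-ia-jb}U^aV^b.$$

Only the term $a=b=0$ has nonzero trace, so each cell has dimension $n$.

The *table* of a Hermitian matrix $A$ is the real array $t_{ij}=\operatorname{Tr}(\Pi_{ij}A)$. Let $\Phi(A)$ be the sum of the squares of its six row and column sums:

$$\Phi(A)=\sum_i\Bigl(\sum_jt_{ij}\Bigr)^2+\sum_j\Bigl(\sum_it_{ij}\Bigr)^2.$$

The numbers $\operatorname{Tr}(U^aA)=\sum_i\zeta^{ia}\sum_jt_{ij}$ are the Fourier transform of the row sums, and the numbers $\operatorname{Tr}(V^aA)$ are that of the column sums. For traceless Hermitian $D$ the terms with $a=0$ vanish, so Parseval's identity gives

$$\|PD\|_F^2=\frac1d\sum_{a=0}^2\Bigl(|\operatorname{Tr}(U^aD)|^2+|\operatorname{Tr}(V^aD)|^2\Bigr)=\frac{\Phi(D)}{3n}.\tag{5}$$

## 4 Bounding the hidden energy

In this section and the next, fix $1\le r\le2n$ and put

$$k=\min(r,n),\qquad m=r-k,\qquad M=\begin{pmatrix}2k&\sqrt{km}\\ \sqrt{km}&2m\end{pmatrix}.$$

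The larger eigenvalue of $M$ is

$$\mu=k+m+\sqrt{(k-m)^2+km}=3n\,L(r/n).\tag{6}$$

The two branches of $L$ arise from $(k,m)=(r,0)$ and $(k,m)=(n,r-n)$.

**Lemma 3** (Positive matrices)**.** *If $T\ge0$ has rank at most $r$, then*

$$\Phi(T)\le\mu\,\|T\|_F^2.\tag{7}$$

*Proof.* Let $p$ be the sum of the $n$ largest eigenvalues of $T$, and $q$ the sum of the next $n$. All further eigenvalues vanish. Thus the table $(t_{ij})$ of $T$ is nonnegative, with total $p+q$. Two distinct cells cannot share both a row and a column, so expanding the squares gives

$$\Phi(T)\le\Bigl(\sum t_{ij}\Bigr)^2+\sum t_{ij}^2=(p+q)^2+\sum t_{ij}^2.\tag{8}$$

The matrix $G=\sum t_{ij}\Pi_{ij}$ has the nine table entries as eigenvalues, each repeated $n$ times. If $t'\ge t''$ are the two largest entries, then (1) and Cauchy–Schwarz give

$$\sum t_{ij}^2=\operatorname{Tr}(GT)\le t'p+t''q\le\Bigl(\sum t_{ij}^2\Bigr)^{1/2}(p^2+q^2)^{1/2}.$$

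Hence $\sum t_{ij}^2\le p^2+q^2$.

Let $\alpha$ and $\beta$ be the Euclidean norms of the two eigenvalue lists summed in $p$ and $q$. These lists have at most $k$ and $m$ nonzero terms respectively, so $p\le\sqrt k\,\alpha$ and $q\le\sqrt m\,\beta$. Therefore

$$\Phi(T)\le2(p^2+pq+q^2)\le\begin{pmatrix}\alpha&\beta\end{pmatrix}M\begin{pmatrix}\alpha\\ \beta\end{pmatrix}\le\mu(\alpha^2+\beta^2)=\mu\|T\|_F^2.\qquad\square$$

Now let $D=\rho-\sigma$ with $\rho,\sigma\in\mathcal D_r$. Each row or column sum for $D$ has the form $y_+-y_-$, where $y_\pm\ge0$ are the corresponding sums for $D_\pm$. Since $(y_+-y_-)^2\le y_+^2+y_-^2$, the rank bounds (4) and Lemma 3 yield

$$\Phi(D)\le\Phi(D_+)+\Phi(D_-)\le\mu\bigl(\|D_+\|_F^2+\|D_-\|_F^2\bigr)=\mu\|D\|_F^2.\tag{9}$$

## 5 Extremal states and the threshold rank

To obtain equality in (9), we place the positive part in one row and the negative part in one column. Set $w=(\mu-2m)/k$, which is positive because $\mu>k+m\ge2m$. The characteristic equation $(\mu-2k)(\mu-2m)=km$ shows that $v=(w\sqrt k,\sqrt m)^T$ satisfies $Mv=\mu v$.

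Choose orthogonal projectors $R_{ij}\le\Pi_{ij}$, with $R_{01},R_{10}$ of rank $k$ and $R_{02},R_{20}$ of rank $m$. Define

$$D_+=wR_{01}+R_{02},\qquad D_-=wR_{10}+R_{20}.$$

After division by their common trace $wk+m$, these are states of rank exactly $r$ with orthogonal supports. The table of $D=D_+-D_-$ is

$$\begin{pmatrix}0&wk&m\\-wk&0&0\\-m&0&0\end{pmatrix},$$

so

$$\Phi(D)=2\bigl[(wk+m)^2+(wk)^2+m^2\bigr]=2v^TMv=2\mu(w^2k+m)=\mu\|D\|_F^2.$$

Thus these states attain equality in (9). By (5), (6) and $\|D\|_F^2=\|PD\|_F^2+\|QD\|_F^2$, we have proved

$$\min_{\substack{\rho,\sigma\in\mathcal D_r\\ \rho\ne\sigma}}\frac{\|Q(\rho-\sigma)\|_F^2}{\|\rho-\sigma\|_F^2}=1-L(r/n)\qquad(1\le r\le2n).\tag{10}$$

For $x\le1$ we have $1-L(x)\ge1/3$, with equality at $x=1$. For $1\le x\le2$, rationalizing gives

$$1-L(x)=\frac{2-x}{3-x+\sqrt{x^2-3x+3}}.$$

This is positive for $x<2$ and asymptotic to $(2-x)/2$ as $x\to2$. Formula (2), the value $C(n,n)=\sqrt3$ and the stated asymptotic follow. At $r=2n$ the minimum in (10) is zero, so two distinct states of rank $2n$ have the same data. They lie in $\mathcal D_r$ for every $r\ge2n$, which completes the proof of Theorem 1. $\square$

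## 6 Unrestricted competitors and convex recovery

We follow the outline of [1]: bound $\lambda_{2n}$ from below on $\mathcal K$, then compare spectra. The better constant comes from a different argument for the first step.

*Proof of Theorem 2.* A matrix $H\in\mathcal K$ acts on the cell $(i,j)$ as a real scalar $f_i+g_j$, where $\sum f_i=\sum g_j=0$. Its values therefore sum to zero on every *transversal*, meaning three cells in distinct rows and distinct columns.

Mark a cell with the largest value $h_*$, and let $s$ be the largest value on the other eight. Then $s=\lambda_{2n}(H)$. An unmarked cell lies on two transversals that meet only in that cell, and at least one of them avoids the marked cell. Its value $h$ thus satisfies $-2s\le h\le s$. It follows that $s\ge0$ and $h^2\le2s^2-sh$. A transversal through the marked cell then gives $0\le h_*\le4s$. The eight unmarked values sum to $-h_*$, so

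$$\|H\|_F^2\le n\bigl(h_*^2+16s^2+sh_*\bigr)\le36ns^2,\qquad\text{that is,}\qquad\lambda_{2n}(H)\ge\frac{\|H\|_F}{6\sqrt n}.\tag{11}$$

Applying (11) to $H$ and $-H$ proves the first assertion.

Let $r<2n$ and $\rho\in\mathcal D_r$, and let $\sigma$ be any state. Put $D=\rho-\sigma$ and $H=PD$. By (4), $\lambda_\ell(D)\le0$ for $\ell>r$. Expand $\|D-H\|_F^2$, apply (1), and keep only the indices $r<\ell\le2n$. With (11) this gives

$$\|QD\|_F^2=\|D-H\|_F^2\ge\sum_\ell\bigl(\lambda_\ell(D)-\lambda_\ell(H)\bigr)^2\ge\frac{2n-r}{36n}\,\|PD\|_F^2.$$

Since $\|D\|_F^2=\|PD\|_F^2+\|QD\|_F^2$, we obtain (3), and with it uniqueness. For $r\ge2n$ uniqueness fails by Section 5. $\square$

The recovery guarantee of [1, Corollary 4] inherits the smaller constant.

**Corollary 4** (Least squares over all states)**.** *Suppose that $1\le r<2n$, $\rho\in\mathcal D_r$ and $\|y-Q\rho\|_F\le\epsilon$. If $\widehat\rho$ minimizes $\|Q\sigma-y\|_F$ over all density matrices $\sigma$, then $\|\widehat\rho-\rho\|_F\le2B(n,r)\epsilon$.*

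*Proof.* Since $\rho$ is feasible, $\|Q\widehat\rho-y\|_F\le\epsilon$. Hence $\|Q(\widehat\rho-\rho)\|_F\le2\epsilon$, and (3) applies. $\square$

## 7 Scope, an extension and open questions

Sections 3–5 use the order three only to fix the size of $M$ and evaluate its eigenvalue. The same steps handle any order.

**Proposition 5** (Arbitrary order)**.** *Let $\nu\ge2$ be an integer and $d=\nu^2n$. Let $P$ project onto the span of the $2(\nu-1)$ nonidentity powers of $X_d^{\nu n}$ and $Z_d^{\nu n}$. For $1\le r\le(\nu-1)n$, write $r=k_1+\dots+k_N$ with $k_1=\dots=k_{N-1}=n$ and $1\le k_N\le n$. Let $\mu$ be the largest eigenvalue of the $N\times N$ matrix $M_{ab}=(1+\delta_{ab})\sqrt{k_ak_b}$. Then*

$$\max_{\substack{\rho,\sigma\in\mathcal D_r\\ \rho\ne\sigma}}\frac{\|P(\rho-\sigma)\|_F^2}{\|\rho-\sigma\|_F^2}=\frac{\mu}{\nu n},$$

*and in this range the maximum equals one exactly when $r=(\nu-1)n$.*

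*Proof.* There are now $\nu^2$ cells of dimension $n$, and Parseval's identity gives $\|PD\|_F^2=\Phi(D)/(\nu n)$ for traceless Hermitian $D$. In Lemma 3, divide the $Nn$ largest eigenvalues of $T$ into consecutive blocks of length $n$, with sums $p_a$ and Euclidean norms $\alpha_a$. Using the $N$ largest table entries in (1) gives $\sum t_{ij}^2\le\sum p_a^2$. Since $p_a\le\sqrt{k_a}\,\alpha_a$,

$$\Phi(T)\le\Bigl(\sum p_a\Bigr)^2+\sum p_a^2\le\alpha^TM\alpha\le\mu\|T\|_F^2,$$

and (9) follows as before.

The entries of $M$ are positive, so it has a positive eigenvector $v$ for $\mu$. As $N\le\nu-1$, we may choose projectors $R_{0a}\le\Pi_{0a}$ and $R_{a0}\le\Pi_{a0}$ of rank $k_a$ for $1\le a\le N$. Then $D=\sum_av_ak_a^{-1/2}(R_{0a}-R_{a0})$ is a multiple of a difference of rank-$r$ states, and $\Phi(D)=2v^TMv=\mu\|D\|_F^2$.

Finally, $M$ is the sum of $\operatorname{diag}(k_a)$ and a positive semidefinite rank-one matrix of trace $r$. Hence $\mu\le n+r$, with equality when every $k_a=n$. This gives the last assertion. $\square$

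All constants here refer to the Frobenius norm in coefficient space and to the stated erasure patterns. The optimal constant in (3), asked for in [1], is not determined. Unequal cell dimensions and approximately low-rank states are not treated.

**Disclosure.** This paper was written by an AI system. No proof relies on computer calculation, and no formal verification or independent review is claimed.
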